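# TWO CONVEX PIECES OR A CONTINUUM: EXACT THRESHOLDS FOR CODERIVATIVE FORMULAS IN METRIC REGULARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exact regularity bound of a closed convex multifunction between arbitrary Banach spaces can be calculated from coderivatives. We determine how many convex pieces a closed graph must have before such formulas can fail. If the formula with Fréchet coderivatives at nearby points fails, then the graph contains a Cantor set in which no two distinct points have their midpoint in the graph. A counterexample therefore needs continuum many pieces, and this number suffices whenever one of the two spaces is not Asplund. For finite-dimensional ranges we also treat the pointwise upper estimate by the limiting coderivative. The least number of pieces in a counterexample is two if the dual ball of the domain is not weak\* sequentially compact. It is the continuum if that ball is weak\* sequentially compact and the domain is not Asplund. The pointwise equality fails with two pieces on every infinite-dimensional domain.

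**Key Words:** metric regularity, coderivatives, unions of convex sets, Asplund spaces, disjunctive systems

**AMS Classification:** 49J53, 49J52, 46B20, 52A07

## 1 Introduction

Let $X$ and $Y$ be nonzero real Banach spaces, and let $F\colon X\rightrightarrows Y$ be *closed*, meaning that its graph is closed. The *exact regularity bound* $\operatorname{reg}F(\bar p)$ at $\bar p=(\bar x,\bar y)\in\operatorname{gph}F$ is the infimum of the numbers $K>0$ such that
$$d(x;F^{-1}(y))\le K\,d(y;F(x))\quad\text{for all }(x,y)\text{ near }\bar p. \tag{1.1}$$
It is infinite if there is no such $K$. Otherwise $F$ is *metrically regular* around $\bar p$.

We study three relations between this bound and coderivatives, which are defined in Section 2. The first is the *neighborhood formula*, with the Fréchet coderivative:
$$\operatorname{reg}F(\bar p)=\lim_{\delta\downarrow0}\ \sup\big\{\|\widehat D^*F^{-1}(y,x)\|\ \big|\ (x,y)\in\operatorname{gph}F\cap\mathbb B_\delta(\bar p)\big\}. \tag{1.2}$$
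The other two use the limiting coderivative and are considered for $\dim Y<\infty$. They are the *pointwise estimate* and the *pointwise equality*:
$$\operatorname{reg}F(\bar p)\le\|D^*F^{-1}(\bar y,\bar x)\|, \tag{1.3}$$
$$\operatorname{reg}F(\bar p)=\|D^*F^{-1}(\bar y,\bar x)\|. \tag{1.4}$$

Relations (1.2) and (1.3) hold for all closed multifunctions between Asplund spaces [2, Chapter 4]. For nonconvex $F$, equality (1.4) needs a further assumption, because weak\* limits can lose norm. Mordukhovich and Nghia [1, Corollary 3.2 and Theorem 3.4] proved all three relations in *arbitrary* Banach spaces for metrically regular multifunctions with closed convex graph. Related earlier results are due to Ioffe and Sekiguchi [3]. For nonconvex graphs outside Asplund spaces, the usual criteria employ larger normal cones and give one-sided estimates; see the survey [4].

Thus convexity can replace the Asplund property, and we ask how much convexity is needed. The *convexity number* $\gamma(\Omega)$ of a set $\Omega$ is the least cardinality of a family of convex sets whose union is $\Omega$. Put $\gamma(F):=\gamma(\operatorname{gph}F)$. The theory in [1] is the case $\gamma(F)=1$. Disjunctive and integer constraints added to convex systems lead to finite or countable values.

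The goal of this paper is to find the least value of $\gamma(F)$ in a counterexample to each relation, for every choice of the spaces in (1.2) and of the domain in (1.3) and (1.4). The answer is Theorem 4.3, summarized below. Here $\mathfrak c$ is the cardinality of the continuum.

| Relation | Spaces | Least $\gamma(F)$ |
|---|---|---|
| (1.2) | $X$ or $Y$ not Asplund | $\mathfrak c$ |
| (1.3) | $X$ not Asplund, $\mathbb B_{X^*}$ weak\* sequentially compact (e.g., $\ell_1$, $C[0,1]$) | $\mathfrak c$ |
| (1.3) | $\mathbb B_{X^*}$ not weak\* sequentially compact (e.g., $\ell_\infty$) | $2$ |
| (1.4) | $\dim X=\infty$ | $2$ |

In all remaining cases there is no counterexample. No additional set-theoretic axiom is used.

The lower bound $\mathfrak c$ comes from a geometric alternative, Theorem 3.1. Near a constrained minimizer, either a multiplier rule holds with locally supporting functionals, or the set contains a Cantor set of mutually invisible points. Such sets were studied by Kojman, Perles and Shelah [5]. Their work shows that even a compact planar set may contain none and still fail to be a countable union of convex sets. Moreover, closed planar sets can consistently have convexity numbers strictly between $\aleph_0$ and $\mathfrak c$ [6]. So the lower bound does not reduce to the countable case.

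Several ingredients are borrowed. The ordering in the proof of Theorem 3.1 is that of Bishop and Phelps [7], and the use of Ekeland's principle in Theorem 3.3 is standard [2, 4]. Fabian and Mordukhovich [8] used rough norms to produce sets without Fréchet normals. The connection between sequential limits of subgradients and weak\* sequential compactness goes back to Borwein and Fitzpatrick [9]. To our knowledge, the alternative, the two-piece construction and the thresholds are new.

Section 2 collects definitions and known facts. Section 3 proves the lower bounds, and Section 4 constructs the matching examples. Section 5 treats disjunctions of the infinite systems considered in [1].

We write $\mathbb B_r(p)$ for a closed ball and $\mathbb B_E$ for the closed unit ball of $E$. Unless stated otherwise, products carry the sum norm and their duals the maximum norm.

## 2 Preliminaries

Let $E$ be a Banach space, $\Omega\subset E$ and $p\in\Omega$. For $\varepsilon\ge0$ put
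$$\widehat N_\varepsilon(p;\Omega):=\Big\{p^*\in E^*\ \Big|\ \limsup_{w\to p,\ w\in\Omega}\frac{\langle p^*,w-p\rangle}{\|w-p\|}\le\varepsilon\Big\}.$$
We use three normal cones.

- The *Fréchet cone* is $\widehat N:=\widehat N_0$.
- The *limiting cone* $N(p;\Omega)$ consists of the weak\* limits of sequences $p_j^*\in\widehat N_{\varepsilon_j}(p_j;\Omega)$ with $p_j\to p$ in $\Omega$ and $\varepsilon_j\to0$.
- The *local cone* $N^\ell(p;\Omega)$ consists of the functionals $p^*$ such that $\langle p^*,w-p\rangle\le0$ for all $w\in\Omega$ near $p$.

Clearly $N^\ell\subset\widehat N\subset N$. If $\Omega$ is convex, all three equal the normal cone of convex analysis, and
$$\widehat N_\varepsilon(p;\Omega)=N(p;\Omega)+\varepsilon\mathbb B_{E^*}. \tag{2.1}$$
This follows from [2, Propositions 1.3 and 1.5] and the convex sum rule.

For $p=(x,y)\in\operatorname{gph}F$, the limiting coderivative norm is
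$$\rho(p):=\|D^*F^{-1}(y,x)\|=\sup\big\{\|y^*\|\ \big|\ (x^*,y^*)\in N(p;\operatorname{gph}F),\ \|x^*\|\le1\big\}.$$
Replacing $N$ by $\widehat N$ or by $N^\ell$ defines $\widehat\rho(p)=\|\widehat D^*F^{-1}(y,x)\|$ and $\rho^\ell(p)$, respectively. Upper limits as $p\to\bar p$ are taken along the graph, with $p=\bar p$ allowed. Thus (1.2) reads $\operatorname{reg}F(\bar p)=\limsup_{p\to\bar p}\widehat\rho(p)$.

For a convex function $\varphi$, the set $\partial_\varepsilon\varphi(p)$ consists of all $u\in E^*$ with $\langle u,w-p\rangle\le\varphi(w)-\varphi(p)+\varepsilon$ for every $w\in E$.

We use the following published results.

**(F1)** Formula (1.2) holds for all closed multifunctions between Asplund spaces [2, Theorem 4.5].

**(F2)** If $F$ is closed and convex, $\dim Y<\infty$ and $\bar y\in\operatorname{int}\operatorname{rge}F$, then (1.4) holds [1, Theorem 3.4].

**(F3)** A Banach space is Asplund if and only if its separable subspaces have separable duals. Every non-Asplund space has an equivalent *rough* norm $|\cdot|$, that is, one for which some $\delta>0$ satisfies
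$$\limsup_{h\to0}\frac{|w+h|+|w-h|-2|w|}{\|h\|}\ge\delta\quad\text{for all }w; \tag{2.2}$$
see [10, Section I.5].

**(F4)** The dual of every infinite-dimensional Banach space contains a weak\* null sequence of unit vectors (Josefson–Nissenzweig). The dual ball of an Asplund space is weak\* sequentially compact. See [11, Chapters XII and XIII].

The next estimate is well known.

**Lemma 2.1 (normals to regular graphs).** *Suppose that (1.1) holds. Then, for all $p\in\operatorname{gph}F$ near $\bar p$, all $\varepsilon\ge0$ and all $(x^*,y^*)\in\widehat N_\varepsilon(p;\operatorname{gph}F)$,*
$$\|y^*\|\le K\|x^*\|+(K+1)\varepsilon .$$
*In particular, $\limsup_{p\to\bar p}\widehat\rho(p)\le\operatorname{reg}F(\bar p)$ for every $F$.*

**Proof.** Let $p=(x,y)$ and $\|v\|=1$. For small $t>0$, choose $x_t\in F^{-1}(y+tv)$ with $\|x_t-x\|\le Kt+t^2$. Testing the normal on $(x_t,y+tv)$ gives
$$t\langle y^*,v\rangle-(Kt+t^2)\|x^*\|\le(\varepsilon+o(1))\big((K+1)t+t^2\big).$$
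Divide by $t$, let $t\downarrow0$, and take the supremum over $v$. △

**Definition 2.2 (independent Cantor sets).** A set $P\subset\Omega$ is an *independent Cantor set* of $\Omega$ if it is homeomorphic to $\{0,1\}^{\mathbb N}$ and $\frac12(p+q)\notin\Omega$ for all distinct $p,q\in P$.

A convex subset of $\Omega$ contains at most one point of such a set. Hence
$$\gamma(\Omega)<\mathfrak c\quad\Longrightarrow\quad\Omega\text{ has no independent Cantor set.} \tag{2.3}$$

## 3 Metric Regularity of Unions of Convex Multifunctions

We begin with the result on which the lower bounds rest.

**Theorem 3.1 (a multiplier or a Cantor set).** *Let $\Omega$ be a closed subset of a Banach space $E$, and let $\bar p\in\Omega$ be a local minimizer on $\Omega$ of a convex Lipschitz function $\varphi\colon E\to\mathbb R$. Assume that some neighborhood of $\bar p$ contains no independent Cantor set of $\Omega$. Then for every $\varepsilon>0$ there is $p\in\Omega\cap\mathbb B_\varepsilon(\bar p)$ such that*
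$$0\in\partial_\varepsilon\varphi(\bar p)+N^\ell(p;\Omega)+\varepsilon\mathbb B_{E^*}. \tag{3.1}$$

**Proof.** Let $L>0$ be a Lipschitz constant of $\varphi$. The set $D:=\partial_\varepsilon\varphi(\bar p)$ is nonempty, convex, weak\* compact and contained in $L\mathbb B_{E^*}$. For $0\le a\le\varepsilon$, let
$$\sigma_a(h):=\max_{u\in D}\langle u,h\rangle+a\|h\|$$
be the support function of $D+a\mathbb B_{E^*}$. It is sublinear and Lipschitz with constant $L':=L+\varepsilon$.

If $2L\|w-\bar p\|\le\varepsilon$, then $\partial\varphi(w)\subset D$, and hence $\varphi(w)-\varphi(\bar p)\le\sigma_0(w-\bar p)$. We can therefore choose $r\in(0,\varepsilon]$ such that $S:=\Omega\cap\mathbb B_r(\bar p)$ contains no independent Cantor set of $\Omega$ and $\sigma_0(w-\bar p)\ge0$ on $S$. Define
$$G_a:=\{p\in S\mid\sigma_a(w-p)\ge0\text{ for all }w\in S\},\qquad g_a(x):=\inf_{w\in S}\sigma_a(w-x).$$
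The sets $G_a$ increase with $a$, and $\bar p\in G_0$. Each $g_a$ is finite and $L'$-Lipschitz on $E$. It is nonpositive on $S$ and vanishes on $G_a$.

*Step 1. For $a>0$ and every $x\in E$,*
$$g_a(x)=\inf_{q\in G_a}\sigma_a(q-x). \tag{3.2}$$

By subadditivity, it suffices to find for each $w_0\in S$ a point $q\in G_a$ with $\sigma_a(q-w_0)\le0$. Fix $u\in D$. Given $w_n\in S$, put
$$T_n:=\{w\in S\mid\sigma_a(w-w_n)\le0\},$$
and choose $w_{n+1}\in T_n$ with $\langle u,w_{n+1}\rangle\le\inf_{T_n}u+2^{-n}$. The sets $T_n$ are nonempty, closed and decreasing. For $w\in T_{n+1}$ we have
$$a\|w-w_{n+1}\|\le\langle u,w_{n+1}-w\rangle\le2^{-n}.$$
Thus $\bigcap_nT_n$ is a single point $q$. If $w\in S$ and $\sigma_a(w-q)<0$, then $w$ belongs to every $T_n$. This forces $w=q$, which is absurd. Hence $q\in G_a\cap T_0$.

*Step 2. Let $0\le a<b\le\varepsilon$, $p\in G_a$, $\delta>0$ and $\mathbb B_\delta(p)\subset\mathbb B_r(\bar p)$. If the midpoint of any two points of $H:=G_b\cap\mathbb B_\delta(p)$ lies in $\Omega$, then (3.1) holds at $p$.*

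Consider the open ball $W:=\{x\mid2L'\|x-p\|<(b-a)\delta\}$. Let $x\in W$ and $q\in G_b\setminus H$. Since $p\in G_a$,
$$\sigma_b(q-x)\ge\sigma_a(q-p)+(b-a)\|q-p\|-L'\|x-p\|>L'\|x-p\|\ge\sigma_b(p-x).$$
As $p\in H$, formula (3.2) reduces to
$$g_b(x)=\inf_{q\in H}\sigma_b(q-x)\quad\text{for }x\in W.$$
Now let $x,x'\in W$ and $q,q'\in H$. The midpoint of $q$ and $q'$ lies in $S$, so
$$g_b\Big(\frac{x+x'}2\Big)\le\sigma_b\Big(\frac{q+q'}2-\frac{x+x'}2\Big)\le\frac{\sigma_b(q-x)+\sigma_b(q'-x')}2 .$$
Taking infima over $q$ and $q'$ shows that $g_b$ is midpoint convex on $W$. Being continuous, it is convex there.

Let $p^*$ be a subgradient of $g_b|_W$ at $p$. Since $g_b(p)=0$,
$$\langle p^*,x-p\rangle\le g_b(x)\le\sigma_b(p-x)\quad\text{for }x\in W.$$
We have $g_b\le0$ on $S$, and $S$ agrees with $\Omega$ near $p$. The first inequality therefore gives $p^*\in N^\ell(p;\Omega)$. By homogeneity, the two inequalities also give $-p^*\le\sigma_b$ on $E$, that is, $-p^*\in D+b\mathbb B_{E^*}$. This proves (3.1).

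*Step 3. Construction of a Cantor set.*

Suppose that (3.1) fails at every point of $S$, and put $a_n:=\varepsilon(1-2^{-n})$. For each binary word $s$ of length $n$, we choose a point $p_s\in G_{a_n}$ and a ball $B_s=\mathbb B_{\delta_s}(p_s)$ with $0<\delta_s\le2^{-n}r$. We start with $B_\emptyset:=\mathbb B_r(\bar p)$.

Given $B_s$, apply Step 2 with $a=a_n$, $b=a_{n+1}$ and $\delta=\delta_s/2$. It provides two points
$$p_{s0},\,p_{s1}\in G_{a_{n+1}}\cap\mathbb B_{\delta_s/2}(p_s)$$
whose midpoint is outside $\Omega$. These points are necessarily distinct. Since $\Omega$ is closed, we can choose the radii so small that $B_{s0}$ and $B_{s1}$ are disjoint subsets of $B_s$ and
$$\tfrac12(B_{s0}+B_{s1})\cap\Omega=\emptyset. \tag{3.3}$$

Along each infinite binary word, the centers converge to a point of $S$. This defines a continuous injection of $\{0,1\}^{\mathbb N}$ into $S$. Applying (3.3) at the first place where two words differ, we see that its image is an independent Cantor set of $\Omega$. This contradicts the choice of $r$. △

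A first consequence is a local Bishop–Phelps theorem for nonconvex sets.

**Corollary 3.2 (density of local support points).** *Let $\Omega$ be a closed subset of a Banach space with $\gamma(\Omega)<\mathfrak c$. Then the points $p$ with $N^\ell(p;\Omega)\ne\{0\}$ are dense in the boundary of $\Omega$.*

**Proof.** Let $p_0$ be a boundary point, and take $v\notin\Omega$ close to $p_0$. Ekeland's principle gives $\hat p\in\Omega$ with $\|\hat p-v\|\le\|p_0-v\|$ that minimizes $\varphi:=\|\cdot-v\|+\frac12\|\cdot-\hat p\|$ on $\Omega$. Testing at $v$ shows that every element of $\partial_\varepsilon\varphi(\hat p)$ has norm at least $\frac12-\varepsilon/\|\hat p-v\|$. For small $\varepsilon$, the normal supplied by (2.3) and Theorem 3.1 is therefore nonzero. △

**Theorem 3.3 (the neighborhood formula in arbitrary Banach spaces).** *Let $F\colon X\rightrightarrows Y$ be closed. Assume that some neighborhood of $\bar p\in\operatorname{gph}F$ contains no independent Cantor set of $\operatorname{gph}F$, as is the case if $\gamma(F)<\mathfrak c$. Then*
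$$\operatorname{reg}F(\bar p)=\limsup_{p\to\bar p}\widehat\rho(p)=\limsup_{p\to\bar p}\rho^\ell(p),$$
*where the common value may be infinite.*

**Proof.** By Lemma 2.1 and $\rho^\ell\le\widehat\rho$, it suffices to prove that $\limsup\rho^\ell\ge K$ whenever $0<K<\operatorname{reg}F(\bar p)$.

We claim that for each $\delta>0$ there are $(x_0,y_0)\in\operatorname{gph}F$ and $v\in Y$ with
$$\max\{\|x_0-\bar x\|,\|y_0-\bar y\|,\|v-\bar y\|\}\le\delta,\qquad d(x_0;F^{-1}(v))>K\|v-y_0\|. \tag{3.4}$$
Suppose that this is false for some $\delta$. Let $\|x-\bar x\|\le\min\{\delta,K\delta/3\}$, $\|v-\bar y\|\le\delta/3$ and $y\in F(x)$. If $\|y-\bar y\|\le\delta$, then $d(x;F^{-1}(v))\le K\|v-y\|$ by supposition. If $\|y-\bar y\|>\delta$, then
$$d(x;F^{-1}(v))\le\|x-\bar x\|+K\|v-\bar y\|\le\tfrac23K\delta\le K\|v-y\|.$$
Thus (1.1) holds, contrary to the choice of $K$. This proves the claim.

Fix $\theta\in(0,1)$, take points as in (3.4), and put $t:=\|v-y_0\|\le2\delta$. Apply Ekeland's principle to $(x,y)\mapsto\|y-v\|$ on $\operatorname{gph}F$, using the norm $K^{-1}\|x\|+\theta\|y\|$. We obtain $\hat p=(\hat x,\hat y)\in\operatorname{gph}F$ with
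$$\|\hat y-v\|+K^{-1}\|\hat x-x_0\|\le t$$
that minimizes on $\operatorname{gph}F$ the function
$$\varphi(x,y):=\|y-v\|+K^{-1}\|x-\hat x\|+\theta\|y-\hat y\|.$$
Since $\|\hat x-x_0\|\le Kt$, (3.4) implies that $\tau:=\|\hat y-v\|>0$. Moreover, $\|\hat p-\bar p\|\le(2K+4)\delta$. Hence Theorem 3.1 applies at $\hat p$ when $\delta$ is small.

Let $(u^*,v^*)\in\partial_\varepsilon\varphi(\hat p)$. Then $\|u^*\|\le K^{-1}$, and testing at $(\hat x,v)$ gives $\|v^*\|\ge1-\theta-\varepsilon/\tau$. So the point $p\in\mathbb B_\varepsilon(\hat p)$ provided by Theorem 3.1 satisfies
$$\rho^\ell(p)\ge\frac{1-\theta-\varepsilon/\tau-\varepsilon}{K^{-1}+\varepsilon}.$$
It remains to let $\varepsilon\downarrow0$, then $\delta\downarrow0$, and finally $\theta\downarrow0$. △

**Corollary 3.4 (the pointwise estimate).** *Let $\dim Y<\infty$, and suppose that (1.2) holds at $\bar p$, as it does for every closed $F$ with $\gamma(F)<\mathfrak c$. If $\mathbb B_{X^*}$ is weak\* sequentially compact, then (1.3) holds. For arbitrary $X$, the condition $\rho(\bar p)<\infty$ implies metric regularity around $\bar p$.*

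**Proof.** Let $0<K<\operatorname{reg}F(\bar p)$. By (1.2), there are $p_j\to\bar p$ and $(x_j^*,y_j^*)\in\widehat N(p_j;\operatorname{gph}F)$ with $\|y_j^*\|=1$ and $\|x_j^*\|\le K^{-1}$. Under the compactness assumption, a subsequence converges weak\* to a limiting normal $(x^*,y^*)$ with $\|y^*\|=1$ and $\|x^*\|\le K^{-1}$. Hence $\rho(\bar p)\ge K$.

If $\operatorname{reg}F(\bar p)=\infty$, we can arrange that $\|x_j^*\|\to0$. Then no compactness of $\mathbb B_{X^*}$ is needed, and $\rho(\bar p)=\infty$. △

## 4 Counterexamples and Exact Thresholds

The first example is a rough norm as in [8]. We place it on a quotient in order to control the number of pieces in spaces of any size.

**Theorem 4.1 (failure with continuum many pieces).** *Suppose that $X$ or $Y$ is not Asplund. Then there is a closed $F\colon X\rightrightarrows Y$ with $\gamma(F)=\mathfrak c$ and $\operatorname{reg}F(0,0)>0$ whose graph has no nonzero limiting normal at any point.*

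**Proof.** Let $W$ be a non-Asplund space among $X$ and $Y$, and let $V$ be the other space. Choose a separable closed subspace $W_0\subset W$ with nonseparable dual. Choose also $w_n^*\in\mathbb B_{W^*}$ such that $\|w\|=\sup_n\langle w_n^*,w\rangle$ on $W_0$, and put $W_1:=\bigcap_n\ker w_n^*$.

The quotient $W/W_1$ injects into $\mathbb R^{\mathbb N}$, so it has at most $\mathfrak c$ elements. It contains $W_0$ isometrically, so it has an equivalent rough norm by (F3). Pulling this norm back and rescaling, we get a seminorm $|\cdot|\le\|\cdot\|$ on $W$ with kernel $W_1$. It satisfies (2.2) for some $\delta>0$, because each element of the quotient has a representative of at most twice its norm.

Fix $m\in V^*$ with $\|m\|=1$, and $e\in V$ with $m(e)=1$ and $\|e\|\le2$. Let $\operatorname{gph}F$ be the closed set
$$\Omega:=\{(w,v)\mid m(v)+|w|\ge0\},$$
with the factors in the appropriate order. It is the union of the convex sets $(w+W_1)\times\{v\mid m(v)\ge-|w|\}$. Hence $\gamma(F)\le\mathfrak c$.

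Let $(w^*,v^*)\in\widehat N_\varepsilon((w,v);\Omega)$ and $\lambda:=-\langle v^*,e\rangle$. Testing in the directions $(0,e)$ and $\{0\}\times\ker m$ gives
$$\lambda\ge-2\varepsilon,\qquad\|v^*|_{\ker m}\|\le\varepsilon .$$
For $h\in W$, the point $\big(w+h,\ v-(|w+h|-|w|)e\big)$ belongs to $\Omega$ and is within $3\|h\|$ of $(w,v)$. Therefore
$$\langle w^*,h\rangle+\lambda\big(|w+h|-|w|\big)\le(3\varepsilon+o(1))\|h\|\quad\text{as }h\to0. \tag{4.1}$$
Adding (4.1) for $h$ and $-h$ and using (2.2), we obtain $\lambda\le6\varepsilon/\delta$. Inequality (4.1) also gives $\|w^*\|\le|\lambda|+3\varepsilon$, and the splitting $V=\mathbb Re\oplus\ker m$ gives $\|v^*\|\le|\lambda|+3\varepsilon$. Thus all elements of $\widehat N_\varepsilon$ have norm at most $C\varepsilon$, with $C$ independent of the point. It follows that all limiting normals vanish.

It remains to bound the regularity modulus from below. Let $t>0$.

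- If $W=X$, then $d(0;F^{-1}(-te))\ge t$ and $d(-te;F(0))=t$.
- If $W=Y$, fix $w$ with $|w|=1$. Then $d(-te;F^{-1}(0))=t$ and $d(0;F(-te))\le t\|w\|$.

In both cases $\operatorname{reg}F(0,0)>0$. Hence (1.2) fails, and Theorem 3.3 forces $\gamma(F)=\mathfrak c$. △

A single convex function always has its own subgradients available at the reference point, so the behavior of weak\* limits does not affect (1.4). In the next construction, a second convex function lies below the first except on a sequence of small open sets. On these sets we can essentially prescribe the subgradients.

**Theorem 4.2 (failure with two pieces).** *Consider multifunctions $F(x)=[\min\{f_1(x),f_2(x)\},\infty)$, where $f_1,f_2\colon X\to\mathbb R$ are continuous, convex and vanish at the origin.*

*(a) If $\dim X=\infty$, there is such an $F$ with $\operatorname{reg}F(0,0)<\infty=\rho(0,0)$.*

*(b) If $\mathbb B_{X^*}$ is not weak\* sequentially compact, then for every $R>0$ there is such an $F$ with $\operatorname{reg}F(0,0)>R\,\rho(0,0)$.*

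**Proof.** An equivalent renorming of $X$ changes both quantities by factors that do not depend on $F$. We may therefore assume that $X=\mathbb R\times\mathbb R\times X_0$ with the sum norm, and we write $x=(a,b,w)$.

*The construction.* The parameters $M,\eta>0$ and $k_n\in\mathbb B_{X_0^*}$, $n\ge1$, will be chosen later. Put $\beta_n:=2^{-n}$ and
$$l_n(b,w):=\langle k_n,w\rangle+2\beta_nb-\beta_n^2,\qquad g(b,w):=\sup_nl_n(b,w).$$
The function $g$ is convex and Lipschitz. It satisfies $g(b,0)=b^2-\Delta(b)^2$, where $\Delta(b):=\inf_n|b-\beta_n|$. Define
$$\begin{aligned}f_1(x)&:=2M\max\{a,0\}+g(b,w)+\eta\big(\|w\|+b^2\big),\\ f_2(x)&:=Ma+g(b,w)+\eta\big(g(b,0)+b^2/100\big),\end{aligned}$$
and $f:=\min\{f_1,f_2\}$. Both functions are continuous and convex, both vanish at the origin, and
$$f_1(x)-f_2(x)=M|a|+\eta\big(\|w\|+\Delta(b)^2-b^2/100\big).$$

If $f_1(x)<f_2(x)$, then $\|w\|<b^2/100$ and $\Delta(b)<|b|/10$. In particular $b>0$, and $x$ belongs to one of the open sets
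$$O_n:=\{x\mid f_1(x)<f_2(x),\ |b-\beta_n|<b/10\}.$$
Let $x\in O_n$ and $j\ne n$. Then $|\beta_j-\beta_n|\ge\beta_n/2>9b/20$, so $|b-\beta_j|>7b/20$. Consequently,
$$l_n-l_j\ge(b-\beta_j)^2-(b-\beta_n)^2-2\|w\|\ge\Big(\frac{49}{400}-\frac3{100}\Big)b^2>0 .$$
Thus $g=l_n$ on $O_n$.

*The normals.* Let $(x,y)\in\operatorname{epi}f=\operatorname{gph}F$. If $x\in O_n$, then $\operatorname{epi}f$ agrees with $\operatorname{epi}f_1$ near $(x,y)$. If $x$ is in none of the $O_n$, then $(x,y)\in\operatorname{epi}f_2\subset\operatorname{epi}f$. By (2.1), every element of $\widehat N_\varepsilon((x,y);\operatorname{epi}f)$ is therefore within $\varepsilon$ of a functional $\lambda(u,-1)$, where $\lambda\ge0$ and $u\in X^*$ is of one of two types:

1. $x\in O_n$, $u\in\partial f_1(x)$, and so $\|u|_{X_0}-k_n\|\le\eta$;
2. $u\in\partial f_2(x)$, and so the first coordinate of $u$ equals $M$.

Conversely, $x_n:=(0,\beta_n,0)$ belongs to $O_n$, and $p_n:=(x_n,f(x_n))\to(0,0)$. Computing $\partial f_1(x_n)$ shows that
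$$(u_n,-1)\in N^\ell(p_n;\operatorname{epi}f),\qquad u_n:=\big(0,\,2(1+\eta)\beta_n,\,k_n\big). \tag{4.2}$$

*Proof of (a).* Take $M=1$ and $\eta=1/2$, and use (F4) to choose a weak\* null sequence with $\|k_n\|=1$. Functionals $u$ of either type have norm at least $1/2$, so $\widehat\rho\le2$ on the whole graph. Theorem 3.3 gives $\operatorname{reg}F(0,0)\le2$. On the other hand, $u_n\to0$ weak\*. By (4.2), $(0,-1)$ is a limiting normal at the origin, and $\rho(0,0)=\infty$.

*Proof of (b).* The ball $\mathbb B_{X_0^*}$ is not weak\* sequentially compact either, since $X_0$ has finite codimension. Choose in it a sequence $(k_n)$ with no weak\* convergent subsequence. Define the oscillation of a bounded sequence of functionals by
$$\operatorname{osc}(k_n):=\sup_{\|w\|\le1}\Big(\limsup_n\langle k_n,w\rangle-\liminf_n\langle k_n,w\rangle\Big).$$
Suppose that every subsequence had further subsequences of arbitrarily small oscillation. Then a diagonal subsequence would have oscillation zero and would converge weak\*. So, after passing to a subsequence, we can fix $\eta>0$ such that
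$$\text{every subsequence of }(k_n)\text{ has oscillation greater than }2\eta. \tag{4.3}$$

Take $M>R$. Since $\|u_n\|\le1$ for large $n$, (4.2) and Lemma 2.1 give $\operatorname{reg}F(0,0)\ge1$.

Let $(x^*,-\lambda)$ be a limiting normal at the origin with $\lambda\ne0$. By the description of the normals, $\lambda>0$, and $x^*/\lambda$ is the weak\* limit of functionals $u^j$ of type 1 or 2 taken at points $x^j\to0$.

Suppose that infinitely many $u^j$ are of type 1, with $x^j\in O_{n_j}$. Then $n_j\to\infty$ along these indices. The restrictions $u^j|_{X_0}$ converge weak\* and lie within $\eta$ of $k_{n_j}$. This gives a subsequence of $(k_n)$ with oscillation at most $2\eta$, contrary to (4.3).

Hence $u^j$ is eventually of type 2, and $\|x^*\|\ge M\lambda$. We conclude that $\rho(0,0)\le1/M<1/R$. △

By Corollary 3.4, part (b) cannot be strengthened to $\rho(0,0)<\infty=\operatorname{reg}F(0,0)$.

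We can now state the classification. A *counterexample* to a relation is a closed multifunction that violates it at some point of its graph.

**Theorem 4.3 (exact thresholds).** *Let $X$ be a nonzero Banach space.*

*(i) Let $Y$ be a nonzero Banach space. If $X$ and $Y$ are Asplund, there is no counterexample to (1.2). Otherwise, the least convexity number of a counterexample $F\colon X\rightrightarrows Y$ is $\mathfrak c$.*

*(ii) Consider multifunctions from $X$ into finite-dimensional spaces. If $X$ is Asplund, there is no counterexample to (1.3). If $X$ is not Asplund, the least convexity number of a counterexample is $\mathfrak c$ when $\mathbb B_{X^*}$ is weak\* sequentially compact, and $2$ when it is not.*

*(iii) In the same class, there is no counterexample to (1.4) if $\dim X<\infty$. If $\dim X=\infty$, the least convexity number of a counterexample is $2$.*

*The minima in (ii) and (iii) are attained with $Y=\mathbb R$.*

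**Proof.** Assertion (i) combines (F1) with Theorems 3.3 and 4.1.

For (ii) and (iii), we first note that (1.4) holds for every closed convex $F$ with $\dim Y<\infty$. If $\bar y\in\operatorname{int}\operatorname{rge}F$, this is (F2). Otherwise, finite-dimensional separation gives a normal $(0,y^*)$ with $y^*\ne0$, and both sides of (1.4) are infinite. Hence counterexamples have at least two pieces.

The Asplund case of (ii) follows from (F1), (F4) and Corollary 3.4. If $X$ is not Asplund and $\mathbb B_{X^*}$ is weak\* sequentially compact, Corollary 3.4 gives the lower bound $\mathfrak c$, and Theorem 4.1 with $Y=\mathbb R$ attains it. The remaining case of (ii) is Theorem 4.2(b).

If $\dim X<\infty$, then (1.3) holds by (ii). The reverse inequality follows by passing to the limit in Lemma 2.1, since weak\* convergence is then norm convergence. If $\dim X=\infty$, apply Theorem 4.2(a). △

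## 5 Applications to Infinite Disjunctive Systems

We now consider disjunctions of systems of the kind studied in [1, Section 4]. Let $Z$ be a Banach space, let $T$ be a nonempty set, and equip $Y:=Z\times\ell_\infty(T)$ with the maximum norm. For each index $i\in I$, we are given:

- a convex set $C_i\subset X$;
- a bounded linear operator $A_i\colon X\to Z$ and a vector $c_i\in Z$;
- a mapping $f_i\colon C_i\to\ell_\infty(T)$ with convex coordinates.

Put
$$\operatorname{gph}F_i:=\{(x,z,q)\mid x\in C_i,\ A_ix+c_i=z,\ f_i(x)\le q\},\qquad F:=\bigcup_{i\in I}F_i. \tag{5.1}$$
For $p=(x,z,q)\in\operatorname{gph}F$, let $\Lambda(p)$ be the set of *common multipliers*. These are the triples $(x^*,z^*,q^*)$ such that, for every $i$ with $p\in\operatorname{gph}F_i$,
$$q^*\ge0,\qquad\langle q^*,f_i(x)-q\rangle=0,\qquad x\in\operatorname*{argmin}_{u\in C_i}\big\{\langle A_i^*z^*-x^*,u\rangle+\langle q^*,f_i(u)\rangle\big\}. \tag{5.2}$$

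**Theorem 5.1 (regularity bound via common multipliers).** *Suppose that $F$ in (5.1) is closed and that $I$ has fewer than $\mathfrak c$ elements. Then, at every $\bar p\in\operatorname{gph}F$,*
$$\operatorname{reg}F(\bar p)\le\limsup_{p\to\bar p}\ \sup\big\{\|z^*\|+\|q^*\|\ \big|\ (x^*,z^*,q^*)\in\Lambda(p),\ \|x^*\|\le1\big\}. \tag{5.3}$$
*Equality holds if the sets $\operatorname{gph}F_i$ are closed and some neighborhood of $\bar p$ meets only finitely many of them.*

**Proof.** The inclusion $(x^*,-z^*,-q^*)\in N(p;\operatorname{gph}F_i)$ means that
$$\langle x^*-A_i^*z^*,u-x\rangle\le\langle q^*,q'-q\rangle\quad\text{whenever }u\in C_i,\ q'\ge f_i(u).$$
Taking $u=x$ yields the first two conditions in (5.2), and taking $q'=f_i(u)$ yields the third. Conversely, (5.2) implies the displayed inequality.

A local normal to the union is normal to each convex piece through $p$. Hence Theorem 3.3 gives (5.3). Under the additional assumptions, for $p$ near $\bar p$ the union coincides near $p$ with the union of the finitely many pieces through $p$. Every common normal is then a local normal, and Theorem 3.3 gives equality. △

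The theorem needs no Slater condition and no restriction on $X$ or $Z$. The bound on the cardinality cannot be relaxed.

**Example 5.2 (failure for a continuum of linear inequalities).** Let $X=\ell_\infty$ and $Z=\{0\}$, and let $T$ be a singleton. The seminorm $h(x):=\limsup_n|x_n|$ has at least two subgradients at each $x$. To see this, choose a sign $s$ and a subsequence along which $sx_n\to h(x)$. Split it into two infinite parts, and take $s$ times the limit functional along a free ultrafilter on each part.

Select two subgradients for every $x$, and let $I$ be the set of all selected functionals. It has at most $\mathfrak c$ elements. With $C_k=X$ and $f_k=-k$ for $k\in I$, the mapping (5.1) is $F(x)=[-h(x),\infty)$, which is closed.

Each point of the graph belongs to the pieces of two distinct functionals $k$ and $k'$. Conditions (5.2) give $x^*=-q^*k=-q^*k'$, so all common multipliers vanish and the right-hand side of (5.3) is zero. However, $d(0;F^{-1}(-t))=t=d(-t;F(0))$ for $t>0$. Thus $\operatorname{reg}F(0,0)\ge1$.

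**Concluding Remarks.** The neighborhood formula of [1] extends to closed graphs with any number of convex pieces below $\mathfrak c$. The pointwise equality of [1] does not extend even to two pieces when the domain is infinite-dimensional. The version of Theorem 3.3 with local normals is sharp already for $X=Y=\mathbb R$: the multifunction $F(x)=[x-x^2,\infty)$ has regularity bound $1$ at the origin, while its graph has no nonzero local normal.
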